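# Limits of Steering and Inference for SIS Epidemics under Game-Theoretic Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the activity-driven SIS epidemic of Hota, Sneh and Gupta, fully rational nodes stop activating when the prevalence exceeds a threshold inversely proportional to their loss upon infection, $L$. This suggests that $L$ can be tuned to set the prevalence and can be read off from data. We prove sharp limits on both tasks for the discrete-time mean-field dynamics in which infected nodes isolate.

First, for almost every target, the constant losses that bring the long-run average prevalence within $\varepsilon$ of the target have measure $\exp(-\varepsilon^{-1/2+o(1)})$. With equal degrees, this holds for targets below the endemic level. With heterogeneous degrees, it holds for small targets, provided the thresholds are separated and a ratio of growth rates is irrational.

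Second, under these two conditions, there are arbitrarily large $L$ at which raising the loss by order $\sqrt L$ has no effect on the long-run behavior. The exponent $1/2$ is optimal for almost all rates. A corresponding lower bound on estimating $L$ holds for the stochastic epidemic under quantal response, started near a limit cycle, when the population and the rationality parameter are large.

## 1. Introduction

When people reduce their contacts as an infection spreads, their behavior acts as a feedback controller. Its set point depends on how costly they consider an infection to be. A policy maker may hope to regulate the epidemic by influencing this cost, and an analyst may hope to recover the cost from observations.

Hota, Sneh and Gupta [1] give a concrete model of this feedback. In their activity-driven SIS (A-SIS) epidemic, a fully rational susceptible node of degree $d$ activates when the prevalence is at most $1/(L\beta d)$, where $\beta$ is the infection probability. For equal degrees and large $L$, they show that the prevalence oscillates around this threshold [1, Proposition 4.6]. They conclude that increasing $L$ can maintain the prevalence at that level. They also conjecture similar sliding behavior for heterogeneous degrees, and ask how $L$ can be inferred from data.

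Under ideal sliding, an interval of losses of length proportional to $\varepsilon$ would meet a prevalence target with tolerance $\varepsilon$, and the long-run prevalence would determine $L$. In this work, we determine how far the model falls short of these two properties.

### 1.1. Related work

Satapathi and Hota [2] study a continuous-time relative of the model. There, in the sliding regime, the endemic equilibrium lies exactly on a threshold. Discretizing a sliding mode is known to create periodic orbits [3].

For scalar maps with one jump, locking onto periodic orbits along a devil's staircase is classical [4]. For affine contractions, the steps are explicit and exponentially short in the period, a fact used to measure the set of unlocked parameters [5, 6]. The closest precedent for our viewpoint is the observation of Feely and Chua [7] that such a staircase limits the resolution of a leaky sigma-delta modulator. We borrow these ideas, along with standard arguments on balanced words [8, Chapter 2], and do not regard the existence of a staircase for equal degrees as new.

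In higher dimensions, balanced symbol sequences arise under geometric hypotheses on the branches [9]. Typical piecewise contractions in various families are known to be asymptotically periodic [10, 11]. We are not aware of earlier results giving the exponents below for this model.

### 1.2. Summary of contributions

Section 2 states the model and our two assumptions. In Section 3, we show that under these assumptions and for large $L$, the heterogeneous closed loop orders its trajectories as a circle rotation does. This reduces to the sign of a second-order depletion term, which we determine using a time-reversal symmetry.

In Section 4, we show that meeting a typical target with tolerance $\varepsilon$ requires holding $L$ to $\varepsilon^{-1/2+o(1)}$ binary digits, and that this many suffice. Ideal sliding would need about $\log_2(1/\varepsilon)$ digits. For heterogeneous degrees, the result concerns small targets.

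In Section 5, we construct intervals of length of order $\sqrt L$ on which the loss has no long-run effect, and prove a matching upper bound for almost all rates. We then transfer the construction to the finite stochastic population. Section 6 gives a numerical illustration.

## 2. Closed-Loop A-SIS Epidemic Model

Let $d_1<\dots<d_p$ be the degrees, with proportions $m_i>0$ and mean $d_{\rm avg}$. The infection and recovery probabilities satisfy
$$0<\delta<\beta d_{\rm avg},\qquad \beta d_p<1$$
throughout. A state $x\in[0,1]^p$ lists the infected proportion of each degree class. We write
$$q=1-\delta,\quad b_i=\beta d_i,\quad \theta_i=\frac1{Lb_i},\quad y(x)=\sum_i m_ix_i,\quad \|x\|=\sum_i m_i|x_i|.$$
Thus $y(x)$ is the prevalence.

**Definition 2.1** ([1, Section 4.3], with $\lambda\to\infty$ and isolation cost $c>1$). Let $f_i(y)=b_iy$. For $0\le j\le p$, define
$$F_j(x)_i=qx_i+\mathbf 1[i\le j]\,(1-x_i)f_i(y(x)).$$
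A *trajectory* starts at $x_0\ne0$ and follows $x_{k+1}=F_j(x_k)$, where $j$ is the number of indices $i$ with $y_k:=y(x_k)\le\theta_i$.

For the stochastic model, we will also need the *exact incidence* $f_i(y)=1-(1-\beta y)^{d_i}$, which is used only where stated. Both choices are increasing and concave, with $\max\{\beta y,\ b_iy-y^2\}\le f_i(y)\le b_iy$.

At vanishing prevalence, $F_j$ multiplies $y$ by $g_j=q+\sum_{i\le j}m_ib_i<1+q$. For either incidence, the actual factor lies in $[q,g_j]$, and the bounds on $f_i$ give
$$\log y(F_jx)=\log y(x)+\log g_j-\psi,\qquad \frac\beta2\sum_{i\le j}m_ix_i\le\psi\le\frac{2y(x)}q.\tag{2.1}$$
We call $\psi$ the *depletion*.

**Assumption 2.2** (separation). There is an index $r$ with $g_{r-1}<1<g_r$, and
$$g_rd_{r-1}<d_r<q\,d_{r+1},\qquad\text{where } d_0=0,\ d_{p+1}=\infty.$$

We abbreviate
$$\theta=\theta(L)=\theta_r,\quad g_+=g_r,\quad g_-=g_{r-1},\quad \ell=\log\frac{g_+}{g_-},\quad \alpha=\frac{\log g_+}{\ell}\in(0,1).$$

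**Assumption 2.3** (irrationality). The number $\alpha$ is irrational.

**Remark 2.4.** Assumption 2.2 is automatic for $p=1$. For any degree distribution and any $\beta<1/(d_{\rm avg}d_p)$, both assumptions hold for all but countably many $\delta\in(0,\beta d_{\rm avg})$. Indeed, $g_r<1+1/d_p$ and $q>1-1/d_p$ in this case, and $\partial\alpha/\partial\delta<0$ for fixed $r$.

**Lemma 2.5.** Let Assumption 2.2 hold and $L>1/(g_+-1)$. The prevalence rises when $y_k\le\theta$ and falls otherwise. Every trajectory eventually stays in $[0,q]^p$, has $q\theta\le y_k\le g_+\theta$, and uses only $F_r$ and $F_{r-1}$.

*Proof.* If $y_k\le\theta$, then $y_{k+1}\ge(g_+-b_ry_k)y_k\ge(g_+-1/L)y_k$. Otherwise $qy_k\le y_{k+1}\le g_-y_k$. Hence the prevalence eventually lands in $[q\theta,\theta]$.

By Assumption 2.2, the interval $[q\theta,g_+\theta]$ contains no threshold other than $\theta$. It is therefore invariant. Finally, $\theta<(g_+-1)/b_r<q$, and every $F_j$ maps $\{y\le q\}$ into $[0,q]^p$. ∎

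**Definition 2.6.** For such $L$, a *complete orbit* is a sequence $(x_k,w_k)_{k\in\mathbb Z}$ in $[0,q]^p\times\{0,1\}$ with $x_{k+1}=F_{r-w_k}(x_k)$ and $y_k\ge q\theta$, such that $y_k\le\theta$ when $w_k=0$ and $y_k\ge\theta$ when $w_k=1$. The set of complete orbits is denoted by $\Omega_L$.

The symbol $w_k=1$ means that class $r$ withdraws. The set $\Omega_L$ is compact and shift-invariant, and contains the limits of time shifts of every trajectory.

On a complete orbit, the coordinates $i>r$ vanish and both symbols occur with bounded gaps. With $v_k=\log(y_k/\theta)$, we have
$$v_{k+1}=v_k+\ell(\alpha-w_k)-\psi_k,\qquad 0\le\psi_k=O(\theta).\tag{2.2}$$
Considering the last occurrence of each symbol before time $k$ gives
$$\log g_--O(\theta)\le v_k\le\log g_+.\tag{2.3}$$
The implicit constants do not depend on $L$ or on the orbit.

**Lemma 2.7.** For either incidence and each $\eta>0$, there are $C$ and $\gamma<1$ with the following property. If $x_0,\dots,x_t$ and $x_0',\dots,x_t'$ lie in $[0,q]^p\cap\{y\ge\eta\}$ and follow the same sequence of maps $F_j$, then
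$$\|x_t-x_t'\|\le C\gamma^t\|x_0-x_0'\|.$$

The proof is in Appendix A.1. In particular, the past symbols of a complete orbit determine its present state, independently of $L$.

## 3. Analysis of Closed-Loop Dynamics

In this section and the next, we suppose that **either $p=1$, or Assumptions 2.2 and 2.3 hold**. The following result says that two complete orbits take turns in making extra withdrawals.

**Proposition 3.1.** There is $L_0\ge1/(g_+-1)$, with equality if $p=1$, such that each compact $J\subset(L_0,\infty)$ admits $\sigma\in(0,1)$ with the following property. Let $L\in J$, and consider two orbits in $\Omega_L$ with $w_1=0$ and $w_1'=1$. If $t\ge2$ is the next time their symbols differ, then
$$y_t\ge y_t'+\sigma^t.$$
In particular, $w_t=1$ and $w_t'=0$.

*Proof.* Let $p=1$. The map $A(y)=y(g_+-b_1y)$ has slope at least $2-g_+>0$ on $[0,\theta]$. Therefore
$$y_2-y_2'\ge A(q\theta)-qA(\theta)=q\delta b_1\theta^2.$$
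Each later common step multiplies this difference by at least $\min\{q,2-g_+\}$, which proves the claim.

Now let Assumptions 2.2 and 2.3 hold, and let $\theta$ be small. Put $\Delta_k=v_k-v_k'$ and $Z_k=\|x_k-x_k'\|/\theta\le4$.

**Step 1: an invariant cone.** For $i\le j$,
$$F_j(x)_i-F_j(x')_i=(q-b_iy)(x_i-x_i')+b_i(1-x_i')(y-y').$$
Moreover, $F_j$ multiplies the prevalence by $g_j-\sum_{i\le j}m_ib_ix_i\ge q$. Thus, whenever $w_k=w_k'$,
$$Z_{k+1}\le qZ_k+2|\Delta_k|,\qquad |\Delta_{k+1}-\Delta_k|\le\theta Z_k/q.$$
Let $K=2/(q\delta)$ and suppose $2K\theta\le\delta/2$. If $\Delta_k\ge K\theta Z_k$, these inequalities give
$$\Delta_{k+1}\ge(1-\delta/2)\Delta_k\ge K\theta Z_{k+1}.$$
Also $y_t-y_t'\ge q\theta\Delta_t$ when $\Delta_t\ge0$. It therefore suffices to find a time $N\in[2,t]$ at which $\Delta_N\ge K\theta Z_N$ and $\Delta_N/\theta$ is at least a fixed positive constant.

If $\Delta_2\ge4K\theta$, take $N=2$. From now on, assume $\Delta_2<4K\theta$.

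**Step 2: the limiting pair of orbits.** By (2.2), $v_1'-v_1\ge\ell-O(\theta)$. By (2.3), this forces
$$v_1=\log g_-+O(\theta),\qquad v_1'=\log g_++O(\theta).$$
Applying (2.2) and (2.3) at time $0$ then gives $w_0=1$, $w_0'=0$, and $v_0,v_0'=O(\theta)$. In particular, $\Delta_0\ge0$. The two orbits have symbols $10$ and $01$ at times $0,1$.

For $k\notin\{0,1\}$, let $\hat v_k$ be the representative of $k\ell\alpha$ modulo $\ell$ in $(\log g_-,\log g_+)$. It exists and is nonzero because $\alpha$ is irrational. Put $Y_k=e^{\hat v_k}$ and $\hat w_k=\mathbf 1[\hat v_k>0]$.

By (2.2) and (2.3), for each fixed such $k$, both $v_k$ and $v_k'$ tend to $\hat v_k$ as $\theta\to0$, and eventually $w_k=w_k'=\hat w_k$. This is uniform over the pairs under consideration. The scaled prevalences $y/\theta$ tend to $1$ at time $0$, and to $g_-$ and $g_+$, respectively, at time $1$.

We have $\hat w_k=1$ exactly when the fractional part of $k\alpha$ lies in $(0,\alpha)$. This gives the symmetry
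$$\hat w_{1-k}=\hat w_k.\tag{3.1}$$

**Step 3: the effect of the exchange on depletion.** Let $a_{ik}=\mathbf 1[i\le r-w_k]$. Iterating the dynamics gives
$$x_{ik}=b_i\sum_{l<k}q^{k-1-l}a_{il}y_l+O(\theta^2),$$
and hence
$$\frac{\psi_k}{\theta}=\sum_{i\le r}m_ib_i^2\,\frac{a_{ik}}{g_{r-w_k}}\sum_{l<k}q^{k-1-l}a_{il}\frac{y_l}{\theta}+O(\theta).\tag{3.2}$$
By dominated convergence, $(\psi_k'-\psi_k)/\theta$ and $Z_k$ have limits for each fixed $k$. For $k\ge2$, the limiting symbols and prevalences of the two orbits agree, so both limits are $O(q^k)$. Write
$$\Gamma=\sum_{k\ge0}\lim_{\theta\to0}\frac{\psi_k'-\psi_k}{\theta}=\sum_{i\le r}m_ib_i^2\,\Gamma_i,$$
with one term for each class in (3.2). We claim that every $\Gamma_i$ is positive.

For $i<r$, put $X=\sum_{l<0}q^{-1-l}Y_l\le g_+/\delta$. Separating the times $0$, $1$ and $k\ge2$ gives
$$\Gamma_i=X\Big(\frac1{g_+}-\frac1{g_-}\Big)+(qX+1)\Big(\frac1{g_-}-\frac1{g_+}\Big)+\sum_{k\ge2}\frac{q^{k-2}(g_+-g_-)}{g_{r-\hat w_k}}.$$
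Since $g_+-1<q\le g_-$, it follows that
$$\Gamma_i\ge\frac{g_+-g_-}{g_+}\Big(\frac1\delta-\frac{g_+-1}{g_-}\Big)>0.$$

For $i=r$, put
$$X_r=\sum_{l<0}q^{-1-l}(1-\hat w_l)Y_l,\qquad R=\sum_{k\ge2}q^{k-2}(1-\hat w_k)>0.$$
The same separation gives $g_+\Gamma_r=X_r-qX_r+(q-g_-)R$. Here $X_r$ depends on the past and $R$ on the future. The symmetry (3.1), together with $Y_l\ge g_-$, shows that $X_r\ge g_-R$. Therefore
$$g_+\Gamma_r\ge(\delta g_-+q-g_-)R=q(1-g_-)R>0.$$

**Step 4: entering the cone.** Fix $N\ge2$ so large that the first $N$ terms of $\Gamma$ sum to at least $3\Gamma/4$ and $K\lim Z_N\le\Gamma/4$. For all sufficiently small $\theta$, Step 2 gives $t>N$, and
$$\Delta_N=\Delta_0+\sum_{k=0}^{N-1}(\psi_k'-\psi_k)\ge\Gamma\theta/2\ge K\theta Z_N.$$
Step 1 completes the proof. ∎

For a reduced fraction $h/T$, consider the periodic symbols
$$w_k=\lfloor(k+1)h/T\rfloor-\lfloor kh/T\rfloor.\tag{3.3}$$
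By Lemma 2.7, they drive at most one nonzero cycle in $[0,q]^p$. When it exists, let $\theta^-$ be its largest prevalence with symbol $0$, let $\theta^+$ be its smallest prevalence with symbol $1$, and let $P(h/T)$ be its average prevalence.

**Proposition 3.2.** For $L>L_0$, all complete orbits have the same frequency $\rho(L)\in(0,1)$ of withdrawals. The function $\rho$ is continuous and monotone. Let $J\subset(L_0,\infty)$ be a compact interval. There are $C$ and $\gamma,\sigma\in(0,1)$, depending on $J$, such that the following hold.

1. For each rational value $h/T$ of $\rho$, the cycle (3.3) exists and
$$\rho^{-1}(h/T)=\{L>L_0:\theta^-\le\theta(L)\le\theta^+\}.$$
We call this interval a *step of period $T$*. In its interior, every trajectory converges to the cycle.
2. A step of period $T$ that meets $J$ has $\theta^+-\theta^-\ge\sigma^{T+1}$.
3. The points of $J$ outside the steps of period at most $T$ have measure at most $CT^2\gamma^T$.
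4. The function $P$ is Lipschitz on the rationals in $\rho(J)$.

The proof is in Appendix A.2.

## 4. Steering the Prevalence

For a target $y^\dagger$ and tolerance $\varepsilon$, let $S(y^\dagger,\varepsilon)$ be the set of all $L>0$ for which some trajectory satisfies
$$\liminf_{N\to\infty}\Big|\frac1N\sum_{k<N}y_k-y^\dagger\Big|\le\varepsilon.$$
This definition lets the policy maker choose the initial state as well as the loss. We write $|S|$ for outer Lebesgue measure.

**Theorem 4.1.** Suppose that $p=1$, or that Assumptions 2.2 and 2.3 hold. There is $\bar y>0$, equal to the endemic level $1-\delta/(\beta d_1)$ if $p=1$, such that for almost every $y^\dagger\in(0,\bar y)$,
$$|S(y^\dagger,\varepsilon)|=\exp\big(-\varepsilon^{-1/2+o(1)}\big)\qquad(\varepsilon\to0).$$
Moreover, $S(y^\dagger,\varepsilon)$ contains an interval of length $\exp(-\varepsilon^{-1/2+o(1)})$ on which every trajectory meets the tolerance.

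We use two facts about continued fractions [12]. The convergents $h/T$ of an irrational number $\xi$ lie on alternate sides of it and satisfy $|\xi-h/T|<T^{-2}$. Almost every $\xi$ is of *Roth type*, meaning that successive denominators satisfy $T_{n+1}=T_n^{1+o(1)}$.

*Proof.* **Step 1: only a compact interval of losses matters.** By Lemma 2.5, long-run averages tend to zero as $L\to\infty$.

For $p>1$, put $\bar y=q\theta(L_0+1)$. If $L\le L_0+1$, the prevalence grows by a fixed factor whenever it is at most $\theta(L_0+1)$. Since always $y_{k+1}\ge qy_k$, we get $\liminf y_k\ge\bar y$.

For $p=1$ and $L\le L_0$, every trajectory converges to $\bar y$ [1, Proposition 4.6]. For $L$ slightly above $L_0$, each late withdrawal lands in $[q\theta,q\bar y]$. It is followed by a run of the map $A$ whose length tends to infinity as $L\downarrow L_0$. The iterates of $A$ converge to $\bar y$ uniformly on compact subsets of $(0,\bar y]$, so the long-run averages tend to $\bar y$.

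Now fix a compact interval $H\subset(0,\bar y)$. In either case, there is $J=[L_1,L_2]\subset(L_0,\infty)$ such that all long-run averages lie above $H$ for $L\le L_1$ and below $H$ for $L\ge L_2$. The steps have full measure, so we may enlarge $J$ until both endpoints are interior to steps. For $y^\dagger$ interior to $H$ and small $\varepsilon$, we have $S(y^\dagger,\varepsilon)\subset J$.

**Step 2: upper bound on the measure.** Fix $\zeta>0$. There are at most $T$ steps of period $T$. By the Borel–Cantelli lemma, almost every $y^\dagger$ admits $\kappa>0$ such that
$$|P(h/T)-y^\dagger|\ge\kappa T^{-2-\zeta}$$
for all steps. Hence $S(y^\dagger,\varepsilon)$ misses the interior of every step of period less than $(\kappa/\varepsilon)^{1/(2+\zeta)}$. Apply Proposition 3.2(3), and let $\zeta$ decrease to zero along a sequence.

**Step 3: lower bound on the measure.** Extend $P$ to a Lipschitz function on $\rho(J)$. Its range contains $H$. Lipschitz maps preserve null sets, so almost every $y^\dagger\in H$ equals $P(\xi)$ for some $\xi$ of Roth type in the interior of $\rho(J)$.

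Choose a convergent $h/T$ of $\xi$ with $T=\varepsilon^{-1/2+o(1)}$, large enough that $|P(h/T)-y^\dagger|\le\varepsilon$. For small $\varepsilon$, its step lies inside $J$, and every trajectory meets the tolerance in the interior of that step. Its length is
$$\frac1{b_r\theta^-}-\frac1{b_r\theta^+}\ge\theta^+-\theta^-\ge\sigma^{T+1}.$$
Exhausting $(0,\bar y)$ by countably many intervals $H$ completes the proof. ∎

## 5. Inferring the Loss upon Infection

### 5.1. Mean-field dynamics

Steering is hard because most steps are very short. Inference is hard because some steps are long.

**Theorem 5.1.** Let Assumptions 2.2 and 2.3 hold.

1. There are $\kappa_0>0$ and arbitrarily large $L$ such that, for all losses in $[L,L+\kappa_0\sqrt L]$, every trajectory converges to one and the same cycle.
2. Suppose $\alpha$ is of Roth type, as it is for almost every admissible $(\beta,\delta)$. If losses $L<L'$ admit trajectories with the same prevalence sequence, then $L'-L\le L^{1/2+o(1)}$ as $L\to\infty$.

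The construction behind the first part works for both incidence functions.

**Lemma 5.2.** Let Assumptions 2.2 and 2.3 hold. For either incidence, there are $\kappa_0>0$ and arbitrarily large $L$ such that the closed loops with losses in $[L,L+\kappa_0\sqrt L]$ share a nonzero cycle in $[0,q)^p$ that touches none of their thresholds.

*Proof.* Let $h/T<\alpha$ be a convergent with $T$ large, and put
$$\bar\psi=\ell(\alpha-h/T)\in(0,\ell/T^2).$$
All constants below are independent of $T$.

Let $F$ be the composition of the maps $F_{r-w_k}$ over one period of (3.3). Each $F_j$ is order preserving on $[0,q]^p$ and maps it into $[0,q)^p$. Thus the iterates of $(q,\dots,q)$ under $F$ decrease to a fixed point. By (2.1) and $\bar\psi>0$, the map $F$ increases every sufficiently small positive prevalence, so the fixed point is nonzero. Its coordinates $i>r$ vanish.

On the resulting cycle, the depletions have mean $\bar\psi$. Writing $\{\cdot\}$ for the fractional part, we have
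$$\log y_k=\log y_0+\ell\{kh/T\}+D_k,\qquad D_k=\sum_{0\le l<k}(\bar\psi-\psi_l).\tag{5.1}$$
The sequence $D$ is periodic, with $|D_k|\le T\bar\psi\le\ell$. Hence all $y_k$ are within constant factors of $y_0$. Averaging the bounds in (2.1) now shows that $y_0$ is within constant factors of $\bar\psi$. Consequently,
$$y_k=O(T^{-2}),\qquad \psi_k\ge\kappa_1(1-w_k)\bar\psi$$
for some $\kappa_1\in(0,1)$.

Any $t\le T$ consecutive symbols include at least $t(1-\alpha)-1$ zeros. For large $T$, this gives
$$D_{k+t}-D_k\le\bar\psi\big[T(1-\kappa_1(1-\alpha))+\kappa_1\big]\le(1-\kappa_2)\ell/T$$
with $\kappa_2>0$. By periodicity, this bounds $\max D-\min D$.

We have $w_k=1$ exactly when $\{kh/T\}\ge1-h/T$. So the fractional parts at times with symbol $1$ exceed those at times with symbol $0$ by at least $1/T$. Equation (5.1) yields
$$\log(\theta^+/\theta^-)\ge\kappa_2\ell/T.$$

For large $T$, the prevalence rises at symbol $0$ and falls at symbol $1$. For each $\theta\in(\theta^-,\theta^+)$, the cycle therefore has prevalence in $[q\theta,g_+\theta]$. By Assumption 2.2, it is a closed-loop cycle that touches no threshold.

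The corresponding interval of losses starts at $L_*=1/(b_r\theta^+)\ge\kappa_3T^2$. Its length is at least $\kappa_2\ell L_*/T\ge\kappa_2\ell\sqrt{\kappa_3L_*}$. A compact subinterval gives the result. ∎

*Proof of Theorem 5.1.* The interval constructed in Lemma 5.2 is interior to a step, so Proposition 3.2(1) proves the first part.

For the second part, Lemma 2.5 shows that the common prevalence sequence avoids $(\theta(L'),\theta(L)]$, where it would have to both rise and fall. Passing to a limit gives an orbit in $\Omega_L$ with
$$v_k\notin(-\log(L'/L),0)\quad\text{for all }k.$$
Choose a convergent of $\alpha$ with denominator $T=L^{1/2+o(1)}$. The points $k\alpha$ with $0\le k<T$ come within $2/T$ of every point modulo $1$. By (2.2), the values $v_k$ come within some
$$\eta=O(1/T+T/L)=L^{-1/2+o(1)}$$
of every point modulo $\ell$. Apply this to the point $-2\eta$. For large $L$, (2.3) then gives some $v_k\in[-3\eta,-\eta]$. Hence $\log(L'/L)\le3\eta$, as required.

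The assertion about almost every $(\beta,\delta)$ follows from $\partial\alpha/\partial\delta<0$. ∎

### 5.2. Finite populations under quantal response

We now consider the stochastic A-SIS epidemic of [1] on $n$ nodes, of which $nm_i+O(1)$ have degree $d_i$. At empirical prevalence $y$, each node independently activates with probability $1/(1+e^{-\lambda u})$. Here $u=1-Lb_iy$ for a susceptible node of degree $d_i$, and $u=1-c$ for an infected node.

An active node of degree $d_i$ forms edges to $d_i$ uniformly chosen other nodes, and these edges last for one step. Each edge between a susceptible and an infected node transmits independently with probability $\beta$. Each infected node recovers with probability $\delta$. The *history* records all states, activations and edges.

**Theorem 5.3.** Let Assumptions 2.2 and 2.3 hold, and let $c>1$. There are $\kappa_0>0$ and arbitrarily large $L$ with the following property. There exist a nonempty relatively open set $U\subset[0,1]^p$ and constants $\kappa,n_0>0$, depending on $L$, such that for all $n\ge n_0$, all $\lambda>0$, and every initial configuration with infected proportions in $U$, the laws of the $N$-step history under any two losses in $[L,L+\kappa_0\sqrt L]$ have total variation distance at most
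$$\tau=N\big(e^{-\kappa n}+2ne^{-\kappa\lambda}\big).$$
Consequently, under one of the two endpoint losses, any estimator has error at least $\kappa_0\sqrt L/2$ with probability at least $(1-\tau)/2$.

The proof is in Appendix A.3. Thus, even with complete data, reliably distinguishing these losses takes a number of steps of order at least $\min\{e^{\kappa n},e^{\kappa\lambda}/n\}$.

## 6. Numerical Illustration

Consider the A-SIS parameters simulated in [1], namely $\beta=0.2$, $\delta=0.4$ and $d=4$, with fully rational nodes. The two branches are $y\mapsto y(1.4-0.8y)$ and $y\mapsto0.6y$. The cycle with withdrawal frequency $1/3$ is approximately
$$0.11811\to0.15420\to0.19686\to0.11811.$$
Its step contains $6.35\le L\le8.10$ in its interior. Across this range, the threshold falls by more than 20%, while every trajectory has the same long-run average prevalence, about $0.1564$.

For a heterogeneous example, keep these rates and take degrees $2$ and $4$ in equal proportions. Then $r=2$, $g_-=0.8$ and $g_+=1.2$, so Assumption 2.2 holds. The number $\alpha=\log(6/5)/\log(3/2)$ is irrational by unique factorization. Thus Theorem 4.1, Theorem 5.1(1) and Theorem 5.3 apply.

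## 7. Discussion and Conclusion

Under our assumptions, a large loss does confine the prevalence to a band of order $1/L$, as anticipated in [1]. Within that band, its effect is governed by a staircase, which makes fine steering very sensitive to $L$ and leaves long intervals of losses indistinguishable. The results are asymptotic with $\beta$ and $\delta$ fixed. Several questions remain open.

- Theorem 4.1 concerns a constant loss in the mean-field model with fully rational nodes. It does not limit time-varying policies, and we have not quantified how noise or finite $\lambda$ smooths the staircase.
- We have not determined how $\kappa$ and $n_0$ in Theorem 5.3 depend on $L$.
- Without Assumption 2.2, several thresholds can lie in the band. We do not know whether the same exponents hold.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 2.7

Let $a_{ik}$ indicate that class $i$ is active at step $k$. Concavity and $f_i(0)=0$ give
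$$|f_i(y)-f_i(y')|\le\frac{f_i(y')}{y'}|y-y'|.$$
Since $f_i(y_k)\le q$, it follows that $|x_{ik}-x_{ik}'|\le e_{ik}$, where $e_{i0}=|x_{i0}-x_{i0}'|$, $E_k=\sum_i m_ie_{ik}$, and
$$e_{i,k+1}=(q-a_{ik}f_i(y_k))e_{ik}+a_{ik}(1-x_{ik}')\frac{f_i(y_k')}{y_k'}E_k.$$
Summing with weights $m_i$ gives
$$\frac{E_{k+1}}{y_{k+1}'}=\frac{E_k}{y_k'}-\frac1{y_{k+1}'}\sum_i m_ia_{ik}f_i(y_k)e_{ik}.$$
Thus $E_k/y_k'$ is nonincreasing.

Choose an integer $G$ with $q^G<\eta$. Class $1$ is active at least once in any $G$ consecutive steps. If $k<l$ are successive such times, then $e_{1l}\ge q^G\delta\beta E_k$, and hence
$$\frac{E_{l+1}}{y_{l+1}'}\le\big(1-m_1\beta^2\delta\eta^2q^G\big)\frac{E_k}{y_k'}.$$
The ratio therefore shrinks by a fixed factor every $2G$ steps. Since $\eta\le y_k'\le1$, the lemma follows. ∎

### A.2. Proof of Proposition 3.2

**Frequency and continuity.** Let $W_t(L)$ be the set of symbol words of length $t$ occurring in $\Omega_L$. By Proposition 3.1, the nonzero terms of $w_k-w_k'$ alternate in sign for any two orbits in $\Omega_L$. So the least and greatest numbers of ones in words of $W_t(L)$ satisfy $n_t^+\le n_t^-+1$.

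The sequence $n_t^-$ is superadditive and $n_t^+$ is subadditive. By Fekete's lemma, $n_t^-/t$ and $n_t^+/t$ have a common limit $\rho(L)$, with
$$n_t^-\le t\rho(L)\le n_t^+\le n_t^-+1.\tag{A.1}$$
Both symbols have bounded gaps, so $0<\rho<1$.

If $L_n\to L$, every limit of orbits in $\Omega_{L_n}$ lies in $\Omega_L$. Hence, for fixed $t$, we have $W_t(L')\subset W_t(L)$ for $L'$ near $L$. This gives $|\rho(L')-\rho(L)|\le2/t$ and proves continuity.

**Part 1.** Suppose $\rho(L)=h/T$, and take any complete orbit. By (A.1), the counts in windows of length $T$ can deviate from $h$ in only one direction. The count in a window of length $NT$ deviates from $Nh$ by at most one. Hence only finitely many windows of length $T$ deviate, and $w_{k+T}=w_k$ for all sufficiently negative $k$.

Taking a limit of shifts produces an orbit in $\Omega_L$ with periodic symbols. By Lemma 2.7, it is a cycle, and the original orbit coincides with it in the distant past.

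On this cycle, the counts in windows of length $t$ take at most two consecutive values and average $th/T$. They therefore differ from $th/T$ by less than one. Shift time so that the periodic sequence $\sum_{0\le l<k}w_l-kh/T$ is maximal at $k=0$. Then $\sum_{0\le l<k}w_l=\lfloor kh/T\rfloor$, which is (3.3).

For $L>L_0$, this cycle belongs to $\Omega_L$ exactly when $\theta^-\le\theta\le\theta^+$. (The bound $y_k\ge q\theta$ is then automatic, because the minimum follows a withdrawal.) If both inequalities are strict, all symbols along the cycle are forced, so $\Omega_L$ consists of its shifts. Every trajectory then accumulates only on the cycle. The closed-loop map is continuous near the cycle, so the trajectory converges to it.

**Part 2.** Take two shifts of the cycle that attain $\theta^-$ and $\theta^+$ at the same time, with symbols $0$ and $1$. Their previous difference in symbols is at most $T$ steps earlier. Proposition 3.1 gives the bound.

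**Part 3.** Suppose $L,L'\in J$, and the closed interval between $\rho(L)$ and $\rho(L')$ contains no fraction of denominator at most $T$. We claim that
$$|L-L'|\le C\gamma^T.\tag{A.2}$$
By (A.1), for $t\le T$, the counts of ones in $W_t(L)\cup W_t(L')$ differ by at most one.

Call a word $u$ *special* for a loss if both $u0$ and $u1$ occur for that loss. At each length below $T$, there is at most one word that is special for $L$ or $L'$. Otherwise, the longest common suffix $z$ of two such words would make both $0z0$ and $1z1$ occur, and their counts differ by two. It follows that $|W_{T-1}(L)|\le T$.

If no word of length $T-1$ were special for $L$, those $T-1$ symbols would determine the next one. The symbols would then be eventually periodic with period at most $T$, contradicting the assumption on $\rho(L)$. The same reasoning applies to $L'$. Thus one word $u$ of length $T-1$ is special for both losses.

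After $u$, some orbit for $L$ has prevalence at least $\theta(L)$, and some orbit for $L'$ has prevalence at most $\theta(L')$. Lemma 2.7 gives $\theta(L)-\theta(L')\le C\gamma^{T-1}$. Exchanging the two losses and enlarging $C$ proves (A.2).

The fractions of denominator at most $T$ cut $(0,1)$ into at most $T^2$ intervals, so Part 3 follows. Also, (A.2) shows that $\rho$ takes each irrational value at most once. A continuous function with this property is monotone.

**Part 4.** For rational $\xi\in\rho(J)$ and uniform $\phi\in[0,1)$, the symbols
$$\lfloor\phi+(k+1)\xi\rfloor-\lfloor\phi+k\xi\rfloor$$
form a uniformly random shift of (3.3). So $P(\xi)$ is the expected prevalence at time $0$ on the corresponding cycle.

Use the same $\phi$ for another rational $\xi'\in\rho(J)$. For $k\ge1$, the event $\lfloor\phi-k\xi\rfloor\ne\lfloor\phi-k\xi'\rfloor$ has probability at most $k|\xi-\xi'|$. If $k$ is the first such index, the last $k-1$ symbols before time $0$ agree. Lemma 2.7 gives
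$$|P(\xi)-P(\xi')|\le C\sum_{k\ge1}k\gamma^{k-1}\,|\xi-\xi'|.\qquad∎$$

### A.3. Proof of Theorem 5.3

Take the interval $I$ and the cycle $(x_k,w_k)$ of Lemma 5.2 for the exact incidence. Define a reference process in which infected nodes never activate, and the susceptible nodes active at time $k$ are exactly those in classes $i\le r-w_k$. Its law does not involve the loss. Let $X_k$ be its vector of infected proportions.

Given the present configuration, the next states of the nodes are independent, because a susceptible node can be infected only through edges that it chooses itself. Sampling without replacement changes its infection probability by $O(1/n)$. Hence the conditional mean of $X_{k+1}$ is $F_{r-w_k}(X_k)+O(1/n)$. For each $\eta>0$, Hoeffding's inequality gives $\kappa'>0$ such that, for large $n$,
$$\mathbb P\big(\|X_{k+1}-F_{r-w_k}(X_k)\|>\eta\big)\le2p\,e^{-\kappa'n}.\tag{A.3}$$

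Apply Lemma 2.7 with prevalence bound $\frac12\min_k y_k$, and choose a multiple $t$ of the period with $C\gamma^t\le1/2$. For small $\zeta$, a deterministic orbit driven by $(w_k)$ and starting within $\zeta$ of $x_0$ stays within $C\zeta$ of the cycle for $t$ steps. It ends within $\zeta/2$ of $x_0$.

By uniform continuity, we can choose $\eta$ so that a sequence starting in the same ball, with one-step errors at most $\eta$, stays within $(C+1)\zeta$ of the cycle and ends within $\zeta$ of $x_0$. This argument can be repeated over successive blocks of $t$ steps.

Let $U$ be the open $\zeta$-ball about $x_0$ in $[0,1]^p$. By (A.3), the reference process started in $U$ stays within $(C+1)\zeta$ of $x_k$ for $N$ steps, except with probability at most $2pNe^{-\kappa'n}$.

The cycle avoids all thresholds, uniformly over the compact interval $I$. For small $\zeta$ and large $n$, every node's utility difference $u$ near the cycle therefore has the sign of its reference action and satisfies $|u|\ge\kappa$, for some $\kappa>0$ and every loss in $I$. Under quantal response, a node departs from its reference action with probability at most $e^{-\kappa\lambda}$.

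Couple the quantal response process to the reference process until the first departure. Their histories differ with probability at most
$$N\big(2p\,e^{-\kappa'n}+ne^{-\kappa\lambda}\big).$$
The triangle inequality gives the stated bound, after decreasing $\kappa$ and increasing $n_0$.

Finally, the events that an estimator has error less than $\kappa_0\sqrt L/2$ for the two endpoint losses are disjoint. Their probabilities under the respective laws sum to at most $1+\tau$, which proves the last assertion. ∎
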